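# On the Supremum in a Comparison Inequality for Multiple Stochastic Integrals

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $I(f)$ be the $s$-fold integral of a bounded function $f$ with respect to a centred Poisson process, diagonals included. Major proved that $|g|\le f$ implies $EI(g)^{2k}\le EI(f)^{2k}$. We show that $I(g)^{2k}$ can be replaced by $\sup_t I(g1_{\{T\le t\}})^{2k}$, for any Borel function $T$, at the price of a factor $Cs^2\log^2(2ks)$. The exponent $2$ of $s$ cannot be lowered, even for $k=1$ and $T=u_1$. If $T=u_1$ and $f$ vanishes on the hyperplanes $u_1=u_j$, the price is at most $51k^3s$, and for $k=1$ the order $s$ is exact. If $f$ is also symmetric, the price is at most $51k^3$. The Poisson integral on the right also dominates integrals with respect to the empirical process, with a further factor $15(ks+1)^2$.

## Introduction

Let $P_n$ be a Poisson process on $[0,1]$ with intensity $n>0$, regarded as a counting measure. Let $\lambda$ be the Lebesgue measure, and put $\mu_n=P_n-n\lambda$. By a *kernel* we mean a bounded Borel function on $[0,1]^s$. We write

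$$I(f)=\int f(u_1,\dots,u_s)\,\mu_n(du_1)\dots\mu_n(du_s),\qquad I(f,t)=I(f1_{\{u_1\le t\}}).$$

Major's estimate for the tail of $\sup_t|I(g,t)|$ in [9] starts from the comparison inequality

$$EI(g)^{2k}\le EI(f)^{2k}\qquad\text{if } |g|\le f \tag{1.1}$$

(Lemma 2 of [9]). It settles the problem for fixed $t$, and most of that paper is then spent on the supremum. We ask whether the supremum can be put into (1.1) itself, and at what price. For $s=1$ Doob's inequality answers this, but for $s\ge2$ the process $I(g,t)$ is in general not a martingale.

Throughout, $s$ and $k$ are positive integers. The letters $C$ and $c$ denote positive absolute constants, which may change from one formula to the next.

**Theorem 1.** *Let $f,g$ be kernels with $|g|\le f$, and let $T:[0,1]^s\to[0,1]$ be a Borel function. Then for all $n$*

$$E\sup_{0\le t\le1}I(g1_{\{T\le t\}})^{2k}\le Cs^2\log^2(2ks)\,EI(f)^{2k}. \tag{1.2}$$

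**Theorem 2.** *Let $f,g$ be kernels with $|g|\le f$, and let $f$ vanish whenever $u_1=u_j$ for some $j\ge2$. Then for all $n$*

$$E\sup_{0\le t\le1}I(g,t)^{2k}\le 51k^3s\,EI(f)^{2k}. \tag{1.3}$$

*If in addition $f$ is symmetric, then $51k^3s$ can be replaced by $51k^3$.*

We shall prove Theorem 1 in the following form.

**Theorem 1′.** *If the kernels $g_1,\dots,g_M,f$ satisfy $\sum|g_i|\le f$, then*

$$E\max_{m\le M}\Big(\sum_{i\le m}I(g_i)\Big)^{2k}\le Cs^2\log^2(2ks)\,EI(f)^{2k}. \tag{1.4}$$

This gives (1.2) when $t$ runs through a finite set. Right continuity in $t$ and monotone convergence then give (1.2) in full.

The powers of $s$ in these results are the right ones. Let $K_s$ be the smallest constant such that $E\sup_tI(g,t)^2\le K_sEI(f)^2$ for all $n$ and all $|g|\le f$. Define $K_s'$ in the same way, allowing only those $f$ which vanish on the hyperplanes $u_1=u_j$. Let $K_s''$ be the best constant in (1.4) when $k=1$ and $I$ is replaced by the $s$-fold Wiener–Itô integral with respect to white noise.

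**Theorem 3.** *For all $s$,*

*a) $cs^2\le K_s\le Cs^2\log^2(2s)$,*

*b) $cs\le K_s'\le 51s$,*

*c) $cs^2\le K_s''\le Cs^2$.*

Thus in the second moment the supremum costs $s^{2+o(1)}$, or a quantity of order $s$, or a constant, according to the class of kernels. In particular, the values of the kernel on the diagonals double the exponent.

Three points remain open. We do not know whether the logarithm in part a) is needed. We prove no lower bounds for $k\ge2$. Finally, the example for part b) uses diagonals among $u_2,\dots,u_s$, so it says nothing about kernels which vanish on every diagonal.

For a positive integer $n$, let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Define $\bar I$ like $I$, with $\sum_l\delta_{\xi_l}-n\lambda$ in place of $\mu_n$. It is observed in [9] that (1.1) fails for $\bar I$. The next theorem shows that our inequalities survive, with one more polynomial factor, if $\bar I$ is written on the left-hand side only.

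**Theorem 4.** *For arbitrary kernels $h_1,\dots,h_M$,*

$$E\max_i\bar I(h_i)^{2k}\le 15(ks+1)^2\,E\max_iI(h_i)^{2k}.$$

The choice $f\equiv1$ now reduces tail estimates to the moments of one Poisson variable.

**Corollary.** *If $|g|\le1$ and $T$ is as in Theorem 1, then for all $y>0$*

$$P\Big(\sup_t|I(g1_{\{T\le t\}})|>(y\sqrt n)^s\Big)\le Ce^{3s}(1+y)^5\exp\Big(-\frac{y^2}{2+2y/(3\sqrt n)}\Big).$$

*The same bound holds for $\bar I$.*

Only the range $y\le2\sqrt n$ matters in Theorems 1 and 2 of [9]. Hence both theorems hold with $\alpha_s=1/4$ and $C_s=Ce^{3s}$, and with a more general supremum.

Let us compare this with earlier work. Suprema over Vapnik–Červonenkis classes of kernels, which are more general than ours, were estimated by Arcones and Giné [2] and Major [10] by means of decoupling and symmetrization. These steps multiply the random variable by a constant depending on $s$. Even in the economical version of Song, Chen and Kato [13] that constant is $2^s$, which costs $4^{ks}$ in the $2k$-th moment. The factor in (1.2) is polynomial in $s$, and its $2k$-th root tends to $1$ as $k\to\infty$.

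For a fixed kernel, precise tail bounds are due to Major [11] for degenerate $U$-statistics and to Adamczak and Kutek [1] for Poisson integrals. The supremum in [1] is taken over the intensity, and in that parameter the integral is a martingale. Path regularity of the Gaussian analogue of the processes in Theorem 2 was studied by Imkeller [6]. We know of no earlier result on the true growth of the constants with $s$.

Several devices are borrowed. An enlarged auxiliary sample, as in Lemma 1, was used by Devroye [5]. Lemma 2 uses the random selectors of Bourgain and Tzafriri [3]. Proposition 3 a) combines the Rademacher–Menshov argument with the usual halving procedure. Lemma 4 is a finite analogue of an example of Demeter [4], which Karagulyan [7] applied to rearranged trigonometric series. The example for Theorem 3 b) is modelled on the classical divergent rearrangement of the Haar system (see [8]).

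Section 2 contains the basic estimates, and Theorems 1′ and 2 are deduced from them in Sect. 3. The examples for Theorem 3 are constructed in Sect. 4. Section 5 deals with the empirical process and the Corollary.

*Remark 1.* As in [9], the integrals $I(f)$ and $\bar I(f)$ are taken pathwise with respect to product measures. We write $J_j(h)$ for the integral of $h$ with respect to $\mu_n^j$ over the points with distinct coordinates, and put $J_0(h)=h$ for a constant $h$. The $J_j$ of different orders are orthogonal. Moreover $EJ_j(h)^2=j!\,n^j\int\tilde h^2d\lambda^j$, where $\tilde h$ is the symmetrization of $h$.

## 2. Some Estimates

Our first aim is to pass from $I(h)$ to a polynomial in two-valued random variables, losing only a constant factor in the $2k$-th moment.

Split $[0,1]^s$ according to the partition of $\{1,\dots,s\}$ that records which coordinates are equal. On each piece use one variable for each block, and order the blocks by their smallest elements. All atoms of $\mu_n$ have mass $1$. Therefore on such a piece $\mu_n^s$ becomes the off-diagonal product of a factor $\mu_n$ for each one-element block and a factor $P_n$ for each larger block. Substituting $P_n=\mu_n+n\lambda$ and integrating out the Lebesgue variables, we get

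$$I(h)=\sum_{j=0}^sJ_j(h^{(j)}). \tag{2.1}$$

The maps $h\mapsto h^{(j)}$ are non-random and linear, and they take non-negative functions to non-negative functions.

Put $\rho=1/(ks)$. Let $P'$ be a Poisson process with intensity $n/\rho$, independent of $P_n$, and set $\nu=P_n-\rho P'$. Define $J'_j$ like $J_j$, with $\nu$ in place of $\mu_n$, and let $I'(h)=\sum_jJ_j'(h^{(j)})$.

**Lemma 1.** *a) $E(I'(h)\mid P_n)=I(h)$ for every kernel $h$.*

*b) $EI'(f)^{2k}\le e\,EI(f)^{2k}$ for every kernel $f\ge0$.*

*Proof of Lemma 1.* The off-diagonal part of $(\rho P')^i$ has expectation $(n\lambda)^i$, and $P'$ and $P_n$ almost surely have no common points. Expanding $\nu^j$ gives part a).

The $b$-th cumulant of $\int h\,d\nu$ is $\kappa_b\int h^bd\lambda$, where $\kappa_b=n(1-(-\rho)^{b-1})$. Hence

$$E\int h\,d\nu^m=\sum_\Pi\prod_{B\in\Pi}\kappa_{|B|}\int h_\Pi\,d\lambda^{|\Pi|}. \tag{2.2}$$

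Here $\Pi$ runs through the partitions of $\{1,\dots,m\}$ without one-element blocks, and $h_\Pi$ is obtained by identifying the variables within each block. For product functions (2.2) is the moment–cumulant formula. It extends to all bounded Borel $h$, because both sides define finite signed measures. The same formula holds for $\mu_n$, with $n$ in place of every $\kappa_{|B|}$.

We have $0\le\kappa_b\le(1+\rho)n$ and $|\Pi|\le m/2$. So for $h\ge0$

$$0\le E\int h\,d\nu^m\le(1+\rho)^{m/2}E\int h\,d\mu_n^m.$$

After multiplying out, $I'(f)^{2k}$ is a sum of integrals of non-negative functions of at most $2ks$ variables. By (2.1), $I(f)^{2k}$ is the corresponding sum for $\mu_n$. Since $(1+\rho)^{ks}\le e$, part b) follows. ∎

Let $y_1<\dots<y_N$ be the points of $P_n+P'$. Given these points, $\nu=\sum\zeta_i\delta_{y_i}$, where the $\zeta_i$ are independent and

$$P(\zeta_i=1)=\frac{\rho}{1+\rho},\qquad P(\zeta_i=-\rho)=\frac1{1+\rho}.$$

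In the rest of this section we work with $N$ such variables. They satisfy $E\zeta_i=0$ and $\zeta_i^2=\rho+(1-\rho)\zeta_i$.

Every function of the $\zeta_i$ is a polynomial $X=\sum_Ax_A\zeta_A$ in the orthogonal monomials $\zeta_A=\prod_{i\in A}\zeta_i$. Write $X\prec Y$ if the coefficients of $X$ and $Y$ satisfy $|x_A|\le y_A$ for all $A$. Every product $\zeta_A\zeta_B$ has non-negative coefficients. Hence the relation $\prec$ is preserved by sums and products, and $X\prec Y$ implies $|EX|\le EY$.

Let $E_i$ denote integration with respect to $\zeta_i$, and put $D_i=\mathrm{Id}-E_i$. Thus $D_i$ keeps the monomials containing $\zeta_i$, and $E_i$ keeps the others. If $0\prec Z$ and $Z$ has degree at most $d$, then

$$\sum_i(D_iZ)^2=\sum_{A,B}|A\cap B|\,z_Az_B\,\zeta_A\zeta_B\prec dZ^2. \tag{2.3}$$

We also need the hypercontractive inequality [12, Chap. 10]. It states that a polynomial of degree at most $s$ in independent two-valued variables, whose values have probability at least $\beta$, satisfies $\|X\|_r\le(r/\beta)^{s/2}\|X\|_2$ for $r\ge2$. In our case this gives

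$$\|X\|_{4k}\le H\|X\|_2,\qquad H=(4k(ks+1))^{s/2}. \tag{2.4}$$

**Lemma 2.** *Let $U_1,\dots,U_N$ be polynomials of degree at most $d$, $d\ge1$, with $E_iU_i=0$. Then*

$$E\max_m\Big(\sum_{i\le m}U_i\Big)^2\le4ed\sum_iEU_i^2.$$

*Proof of Lemma 2.* Write $U_i=\sum_{A\ni i}u_{i,A}\zeta_A$. Let $\Gamma$ be a random set, independent of the $\zeta_j$, which contains each index independently with probability $1/d$. For $i\in A$ and $|A|\le d$, the event $A\cap\Gamma=\{i\}$ has probability

$$p_A=d^{-1}(1-1/d)^{|A|-1}\ge1/(ed).$$

Put $U_i^\Gamma=\sum_Ap_A^{-1}u_{i,A}\zeta_A1_{\{A\cap\Gamma=\{i\}\}}$. The average of $U_i^\Gamma$ over $\Gamma$ is $U_i$, and orthogonality gives $E(U_i^\Gamma)^2\le ed\,EU_i^2$.

Given $\Gamma$ and the $\zeta_j$ with $j\notin\Gamma$, the variable $U_i^\Gamma$ is a constant multiple of $\zeta_i$ if $i\in\Gamma$, and it is zero otherwise. So the $U_i^\Gamma$ are conditionally independent and centred. The inequalities of Jensen and Doob complete the proof. ∎

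The following proposition is the discrete form of our upper bounds.

**Proposition 3.** *Let $X_i\prec Y_i$, $1\le i\le M$, be polynomials of degree at most $s$. Put $S_m=\sum_{i\le m}X_i$ and $Y=\sum Y_i$.*

*a) $E\max_mS_m^{2k}\le Cs^2\log^2(2ks)\,EY^{2k}$.*

*b) If $M=N$ and $E_iY_i=0$ for all $i$, then with $V=\sum Y_i^2$*

$$E\max_mS_m^{2k}\le(1+2\sqrt e)^2k^3s\,E(Y^{2k-2}V).$$

*Proof of Proposition 3. Part a).* Discard the indices with $Y_i=0$. Interpolate the partial sums of the $X_i$ and of the $Y_i$ linearly, and make the same change of time in both. We obtain polynomials $X(t)$ and $Y(t)$, $0\le t\le1$, depending continuously on $t$, such that every $S_m$ occurs among the $X(t)$ and

$$X(0)=Y(0)=0,\quad Y(1)=Y,\quad EY(t)^2=tEY^2,$$
$$X(t)-X(u)\prec Y(t)-Y(u)\quad\text{for }u\le t.$$

Let $l$ be a positive integer. Factoring the difference of two $l$-th powers shows that $X(t)^l-X(u)^l\prec Y(t)^l-Y(u)^l$. Also $E\,Y(u)^l(Y(t)^l-Y(u)^l)\ge0$. Therefore

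$$E(X(t)^l-X(u)^l)^2\le E(Y(t)^l-Y(u)^l)^2\le EY(t)^{2l}-EY(u)^{2l}. \tag{2.5}$$

We use (2.5) with $l=k$ on long intervals and with $l=1$ on short ones. Put $L=\lceil4\log_2(12kH)\rceil$.

If $t$ is a multiple of $2^{-L}$, then $[0,t]$ is a union of dyadic intervals, at most one of each length $2^{-j}$, $0\le j\le L$. By the Schwarz inequality, $X(t)^{2k}$ is at most $L+1$ times the sum of the squared increments of $X^k$ over all dyadic intervals of these lengths. For each length, the right-hand sides of (2.5) add up to $EY^{2k}$. Hence

$$E\max_{t\in2^{-L}\mathbb Z\cap[0,1]}X(t)^{2k}\le(L+1)^2EY^{2k}. \tag{2.6}$$

By (2.4) and (2.5), an increment of $X$ over an interval of length $2^{-j}$ has $L_{4k}$-norm at most $H2^{-j/2}\|Y\|_2$. So the largest in absolute value of the $2^j$ dyadic increments of this length has $L_{4k}$-norm at most $H2^{-j/4}\|Y\|_2$. The sum of these bounds over $j>L$ is at most

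$$6H2^{-L/4}\|Y\|_2\le\|Y\|_{2k}/(2k).$$

Together with (2.6) and continuity, this yields

$$E\sup_tX(t)^{2k}\le\Big((L+1)^{1/k}+\frac1{2k}\Big)^{2k}EY^{2k}\le e(L+1)^2EY^{2k}. \tag{2.7}$$

Since $L+1\le Cs\log(2ks)$, part a) is proved.

*Part b).* Put $Z_i=S_i^k-S_{i-1}^k$, with $S_0=0$. Then $Z_i=X_iR_i$, where

$$R_i=\sum_{a=0}^{k-1}S_i^aS_{i-1}^{k-1-a}\prec R:=kY^{k-1}.$$

We split

$$S_m^k=\sum_{i\le m}D_iZ_i+\sum_{i\le m}E_iZ_i. \tag{2.8}$$

Lemma 2 applies to the first sum with $d=ks$, and gives

$$E\max_m\Big(\sum_{i\le m}D_iZ_i\Big)^2\le4eks\sum_iEZ_i^2\le4eks\,E(R^2V).$$

For the second sum, note that $E_iX_i=0$, so that $E_iZ_i=E_i(X_iD_iR_i)$. Two applications of the Schwarz inequality give

$$\Big(\sum_i|E_iZ_i|\Big)^2\le\Big(\sum_iE_iX_i^2\Big)\Big(\sum_iE_i(D_iR_i)^2\Big).$$

The first factor on the right is $\prec V$. The second is $\prec\sum(D_iR)^2\prec ksR^2$ by (2.3). So the left-hand side has expectation at most $ks\,E(R^2V)$. Part b) follows from (2.8) and the triangle inequality in $L_2$. ∎

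## 3. The Proof of Theorems 1′ and 2

*Proof of Theorem 1′.* By Lemma 1 a) and Jensen's inequality, the left-hand side of (1.4) does not decrease when $I$ is replaced by $I'$. Given the points $y_1,\dots,y_N$,

$$I'(h)=\sum_{j=0}^s\ \sum_{i_1,\dots,i_j\text{ distinct}}h^{(j)}(y_{i_1},\dots,y_{i_j})\,\zeta_{i_1}\cdots\zeta_{i_j}. \tag{3.1}$$

Thus $X_i=I'(g_i)$ and $Y_i=I'(|g_i|)$ satisfy the conditions of Proposition 3 a), and $Y\prec I'(f)$. Apply that proposition conditionally, take expectations, and use Lemma 1 b). This proves (1.4). ∎

*Proof of Theorem 2.* Now only those partitions in which $\{1\}$ is a block contribute to (2.1), both for $f$ and for $g$. The variable $u_1$ is therefore never integrated out. So $f^{(0)}=g^{(0)}=0$, and

$$(g1_{\{u_1\le t\}})^{(j)}=g^{(j)}1_{\{u_1\le t\}}.$$

Let $X_i$ be the sum of the terms with $i_1=i$ in (3.1) for $h=g$, and let $Y_i$ be the same sum for $h=f$. Then

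$$I'(g1_{\{u_1\le t\}})=\sum_{i:\,y_i\le t}X_i,\qquad X_i\prec Y_i,\qquad E_iY_i=0,\qquad Y=I'(f).$$

We argue as before, using Proposition 3 b). Since $V\prec Y^2$ and $e(1+2\sqrt e)^2<51$, we get (1.3).

If $f$ is also symmetric, it vanishes on all diagonals. Then only the term $j=s$ is present in (3.1), and $Y_i=s^{-1}D_iY$. By (2.3) we have $V\prec s^{-1}Y^2$, which removes the factor $s$. ∎

## 4. The Proof of Theorem 3

The upper bounds in a) and b) have been proved. All three constants are at least $1$, so in the lower bounds we may assume that $s$ is large.

The idea for parts a) and c) is that, on kernels depending only on a sum of $r$ group-valued variables, the stochastic integral acts like the Fourier transform of the group. This is true for groups with up to $2^r$ elements. The logarithm in the Rademacher–Menshov inequality then becomes a factor $r$.

Let $q=3^d$ and $G=(\mathbb Z/q\mathbb Z)^2$, with the uniform probability measure. We expand functions on $G$ in characters, $\varphi=\sum_\chi\hat\varphi(\chi)\chi$.

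**Lemma 4.** *There are real functions $\varphi_1,\dots,\varphi_q$ on $G$ with mean zero such that $F=\sum|\varphi_i|$ is not identically zero, and $\Phi(\chi)=\max_m|\sum_{i\le m}\hat\varphi_i(\chi)|$ satisfies*

$$\sum_\chi\Phi(\chi)^2\ge\frac{d^2}{81}\|F\|_2^2.$$

*Proof of Lemma 4.* For $a\ne0$ in $\mathbb Z/q\mathbb Z$, let $v(a)$ be the position, counted from $0$, of the lowest non-zero ternary digit of $a$. Put $\sigma(a)=1$ if this digit is $1$, and $\sigma(a)=-1$ if it is $2$. Put $\sigma(0)=0$. For $\theta\in\mathbb Z/q\mathbb Z$ define

$$\varphi_\theta(a,b)=\sigma(a)1_{\{b=\theta a\}}.$$

These functions have mean zero. We list them so that $\theta$ precedes $\eta$ if $\theta$ has the smaller digit at the lowest position where the two differ.

We have $F(a,b)=3^{v(a)}$ if $a\ne0$ and $3^{v(a)}$ divides $b$, and $F(a,b)=0$ otherwise. There are $\frac239^{d-j}$ such pairs with $v(a)=j$. Hence $\|F\|_2^2=2d/3$.

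Consider the character $(a,b)\mapsto\exp(2\pi i(ax+by)/q)$, and put $w=x+\theta y$. Then

$$\hat\varphi_\theta(x,y)=q^{-2}\sum_a\sigma(a)e^{-2\pi iaw/q}=-i\sqrt3\,q^{-2}\,3^{v(w)}\sigma(w), \tag{4.1}$$

where the last expression is read as $0$ for $w=0$. Indeed, write $a=3^ja'$ in the terms with $v(a)=j$. Their sum is a Fourier sum, over $a'$ modulo $3^{d-j}$, of the sequence $0,1,-1,0,1,-1,\dots$. It vanishes unless $v(w)=d-j-1$, and in that case it equals $-i\sqrt3\,3^{v(w)}\sigma(w)$.

Now let $v(y)=l$ and $x=-\eta y$, where $0\le\eta<3^{d-l}$. Suppose that $\theta$ precedes $\eta$ and that they first differ at position $m$. Then $m<d-l$, and $w=(\theta-\eta)y$ satisfies

$$v(w)=l+m,\qquad\sigma(w)=\sigma(y)\sigma(\theta_m-\eta_m),$$

where $\theta_m$ and $\eta_m$ denote the digits at position $m$. For given $m$ and $\theta_m$ there are $3^{d-m-1}$ such $\theta$. The sum of $\sigma(\theta_m-\eta_m)$ over the digits $\theta_m<\eta_m$ is $-1$ if $\eta_m=1$, and $0$ otherwise. Summing (4.1) over all $\theta$ which precede $\eta$, we obtain

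$$\Phi(x,y)\ge3^{l-d}N(\eta)/\sqrt3,$$

where $N(\eta)$ is the number of digits of $\eta$ equal to $1$.

For each $l$ there are $\frac239^{d-l}$ such characters, and the average of $N(\eta)^2$ over them is at least $(d-l)^2/9$. Therefore

$$\sum_\chi\Phi(\chi)^2\ge\frac2{81}\sum_{l=0}^{d-1}(d-l)^2\ge\frac{2d^3}{243}=\frac{d^2}{81}\|F\|_2^2.\qquad∎$$

*Proof of Theorem 3. Part a).* Put $r=s-2$ and $d=\lfloor r/4\rfloor$, so that $|G|\le2^r$. Let $\omega:[0,1]\to G$ be a step function which takes each value on a set of measure $1/|G|$. Define

$$h_i(z_1,\dots,z_r)=\varphi_i(\omega(z_1)+\dots+\omega(z_r))$$

for distinct arguments, and $h_i=0$ otherwise. With $\Delta_i=((i-1)/q,i/q]$, put

$$g(u)=q\sum_{i=1}^q1_{\{u_1=u_2\in\Delta_i\}}h_i(u_3,\dots,u_s),\qquad f=|g|.$$

Then

$$I(g,m/q)=\sum_{i\le m}qP_n(\Delta_i)J_r(h_i),\qquad I(f)=\sum_iqP_n(\Delta_i)J_r(|h_i|).$$

Let $n\to\infty$. The variables $qP_n(\Delta_i)/n$ tend to $1$ in $L_4$. By the version of (2.2) for $\mu_n$, the variables $n^{-r/2}J_r(|h_i|)$ stay bounded in $L_4$. Hence

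$$n^{-r-2}EI(f)^2\to r!\,\|F\|_2^2. \tag{4.2}$$

Since the $\varphi_i$ have mean zero,

$$J_r(h_i)=\sum_{\chi\ne1}\hat\varphi_i(\chi)J_r((\chi\circ\omega)^{\otimes r}).$$

For $\chi\ne1$ we have $\int\chi\circ\omega\,d\lambda=0$. So $n^{-r/2}J_r((\chi\circ\omega)^{\otimes r})$ is $r!$ times the $r$-th elementary symmetric function of the numbers $n^{-1/2}\chi(\omega(z))$, where $z$ runs through the points of $P_n$.

The second power sum of these numbers tends to $0$ in probability, because $|G|$ is odd and so $\chi^2\ne1$. The higher power sums also tend to $0$. By Newton's identities and the central limit theorem, the variables $n^{-r/2}J_r((\chi\circ\omega)^{\otimes r})$ converge jointly in distribution to $\gamma_\chi^r$. Here $\gamma_{\bar\chi}=\overline{\gamma_\chi}$. If $\mathcal X$ contains one character from each pair $\{\chi,\bar\chi\}$, $\chi\ne1$, then the $\gamma_\chi$, $\chi\in\mathcal X$, are independent standard complex Gaussian variables. By Fatou's lemma,

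$$\liminf_{n\to\infty}n^{-r-2}E\sup_tI(g,t)^2\ge\Sigma:=E\max_m\Big(\sum_{\chi\in\mathcal X}2\,\mathrm{Re}\Big[\gamma_\chi^r\sum_{i\le m}\hat\varphi_i(\chi)\Big]\Big)^2. \tag{4.3}$$

Condition on the moduli $|\gamma_\chi|$, and let $\chi_0\in\mathcal X$ be the character with the largest modulus. Choose the $m$ at which $\Phi(\chi_0)$ is attained. The arguments of the $\gamma_\chi$ are independent and uniform, so the summands in (4.3) are conditionally orthogonal. This gives

$$\Sigma\ge2\sum_{\chi\in\mathcal X}\Phi(\chi)^2E\big(|\gamma_\chi|^{2r}1_{\{\chi=\chi_0\}}\big).$$

The variables $|\gamma_\chi|^2$ are standard exponential. Hence $E|\gamma_\chi|^{2r}=r!$, while

$$E\big(|\gamma_\chi|^{2r}1_{\{\chi\ne\chi_0\}}\big)\le|\mathcal X|\int_0^\infty x^re^{-2x}dx=|\mathcal X|\,2^{-r-1}r!\le r!/2.$$

Since $\Phi(\bar\chi)=\Phi(\chi)$ and $\Phi(1)=0$, Lemma 4 yields

$$\Sigma\ge\frac{r!}2\sum_\chi\Phi(\chi)^2\ge\frac{d^2}{162}\,r!\,\|F\|_2^2. \tag{4.4}$$

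Relations (4.2)–(4.4) show that $K_s\ge d^2/162$. Part a) is proved.

*Part b).* Put $d=\lfloor(s-3)/2\rfloor$. Cut $[0,\frac12)$ into equal intervals $\Delta_w$, indexed by the words $w$ of length less than $d$ in the letters $\pm1$. Arrange them so that the proper extensions of $w$ lie to the left of $\Delta_w$ if their next letter is $-1$, and to the right if it is $+1$. Choose $n$ so that $EP_n(\Delta_w)=\log2$. Then the variables

$$\varepsilon_w=1-2\cdot1_{\{P_n(\Delta_w)=0\}}$$

are independent symmetric signs. Let $w|i$ consist of the first $i$ letters of $w$, and put

$$F_w=\varepsilon_w\prod_{0\le i<|w|}\frac{1+w_{i+1}\varepsilon_{w|i}}2.$$

The signs select one word of each length: we start from the empty word and repeatedly append $\varepsilon_w$ to $w$. We have $F_w=\varepsilon_w$ for the selected words and $F_w=0$ for the others. In particular $\sum EF_w^2=d$.

By our arrangement, all terms $F_w=1$ lie to the left of all terms $F_w=-1$. So the largest partial sum of the $F_w$, taken from left to right, equals the number of positive terms. Its $L_2$-norm is at least $d/2$.

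Next we express the $F_w$ by multiple integrals. The identity

$$\sum_{j\ge0}\frac{z^j}{j!}J_j(1_{\Delta_w}^{\otimes j})=2^{-z}(1+z)^{P_n(\Delta_w)},$$

taken at $z=-1$, gives the orthogonal expansion of $\varepsilon_w$. Its $j$-th term has second moment $(\log2)^j/j!$ for $j\ge1$. Multiplying the expansions which belong to disjoint intervals, we get

$$F_w=\sum_{j\ge1}J_j(h_{w,j}),\qquad\sum_j2^jEJ_j(h_{w,j})^2=3. \tag{4.5}$$

Indeed, $\varepsilon_w$ contributes the factor $3$ to the last sum, and every other factor of $F_w$ contributes $1$.

The $h_{w,j}$ are symmetric step functions. On the support of $h_{w,j}$ every coordinate lies in one of the intervals $\Delta_{w|i}$, $0\le i\le|w|$, and at least one lies in $\Delta_w$. So for fixed $j$ the supports are disjoint. By (4.5), if we delete the terms with $j>s-2$ from all the $F_w$, the $L_2$-norms of the changes add up to at most $2^d\sqrt3\,2^{-(s-1)/2}<1$.

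For distinct arguments with $u_1\in\Delta_w$, define

$$g_j(u_1,\dots,u_j)=\frac{j\,h_{w,j}(u_1,\dots,u_j)}{\#\{i:u_i\in\Delta_w\}},$$

and let $g_j=0$ elsewhere. Off the diagonals, the symmetrization of $g_j1_{\{u_1\in\Delta_w\}}$ is $h_{w,j}$, and that of $|g_j|$ is $\sum_w|h_{w,j}|$. Put

$$g(u)=\sum_{j=1}^{s-2}g_j(u_1,\dots,u_j)1_{\{u_{j+1}=\dots=u_s\ge1/2\}},\qquad f=|g|.$$

The terms of this sum have disjoint supports, and $f$ vanishes whenever $u_1=u_i$ with $i\ge2$.

Let $\tau=P_n([\frac12,1])$, which is independent of the process on $[0,\frac12)$. Then

$$I(g,t)=\tau\sum_jJ_j(g_j1_{\{u_1\le t\}}),\qquad I(f)=\tau\sum_jJ_j(|g_j|).$$

Letting $t$ run through the endpoints of the $\Delta_w$, we get $E\sup_tI(g,t)^2\ge(d/2-1)^2E\tau^2$. Since the supports of the $h_{w,j}$ are disjoint, $EI(f)^2\le E\tau^2\sum EF_w^2=d\,E\tau^2$. Thus $K_s'\ge(d/2-1)^2/d$, and part b) is proved.

*Part c).* For the upper bound, repeat the proof of Proposition 3 a) with $k=1$. Let $X_i$ and $Y_i$ be the Wiener–Itô integrals of $g_i$ and $|g_i|$. Relation (2.5) with $l=1$ follows from the isometry of these integrals. By Nelson's inequality (see [12, Chap. 11]), (2.4) holds with $H=3^{s/2}$. So $L\le Cs$ in (2.7).

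For the lower bound, take the kernels $h_i$ of part a) with $r=s$ and $d=\lfloor s/4\rfloor$. Let $\gamma_\chi$ be the white noise integral of $\chi\circ\omega$. Since $\int(\chi\circ\omega)^2d\lambda=0$, Itô's formula shows that the Wiener–Itô integral of $h_i$ is exactly $\sum_{\chi\ne1}\hat\varphi_i(\chi)\gamma_\chi^s$. The integral of $\sum|h_i|$ has second moment $s!\,\|F\|_2^2$. Now (4.4) gives $K_s''\ge d^2/162$. ∎

## 5. The Proof of Theorem 4 and of the Corollary

*Proof of Theorem 4.* Delete each sample point independently with probability $\varepsilon$. Let $I_\varepsilon(h)$ be the $s$-fold integral of $h$ with respect to the counting measure of the remaining points minus $n\lambda$. Then

$$p_i(\varepsilon)=E(I_\varepsilon(h_i)\mid\xi_1,\dots,\xi_n)$$

is a polynomial in $\varepsilon$ of degree at most $s$, and $p_i(0)=\bar I(h_i)$.

Expansion in Legendre polynomials and the Schwarz inequality show that every polynomial $p$ of degree at most $D$ satisfies

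$$p(0)^2\le(D+1)^2\delta^{-1}\int_0^\delta p(\varepsilon)^2d\varepsilon.$$

Apply this to $p=p_i^k$, with $\delta=1/(e\sqrt n)$. By Jensen's inequality,

$$E\max_i\bar I(h_i)^{2k}\le(ks+1)^2\sum_{j=0}^nw_j\,E\Big(\max_iI(h_i)^{2k}\,\Big|\,P_n([0,1])=n-j\Big),$$

where

$$w_j=\frac1\delta\int_0^\delta\binom nj\varepsilon^j(1-\varepsilon)^{n-j}d\varepsilon.$$

It remains to show that $w_j\le15\,P(P_n([0,1])=n-j)$. By Stirling's formula this probability is at least $a_j/(e\sqrt n)$, where $a_j=n!/((n-j)!\,n^j)$.

If $j\le\sqrt n$, then $a_j\ge1/2$ and $w_j\le1/(\delta(n+1))\le e/\sqrt n$. This is enough, since $2e^2<15$. If $j>\sqrt n$, then

$$w_j\le\frac{a_j(n\delta)^j}{j!\,(j+1)}\le\frac{a_j}{\sqrt n}\Big(\frac{en\delta}j\Big)^j\le\frac{a_j}{\sqrt n}.$$

Theorem 4 is proved. ∎

*Proof of the Corollary.* Put $x=y\sqrt n$, $\tau=\log(1+x/n)$ and $Z=\mu_n([0,1])$. The usual estimate of Bennett's function gives

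$$\Lambda:=\tau x-n(e^\tau-1-\tau)\ge\frac{y^2}{2+2y/(3\sqrt n)}.$$

If $\tau x<2s$, then $\Lambda<2s$ and the statement is trivial. Otherwise take $k=\lfloor\tau x/(2s)\rfloor$ and $m=2ks$, so that $\tau x-2s<m\le\tau x\le y^2$.

We have $Z^m\le(m/(e\tau))^me^{\tau|Z|}$ and $Ee^{\tau|Z|}\le2\exp(n(e^\tau-1-\tau))$. Therefore

$$x^{-m}EZ^m\le2e^{2s-\Lambda}.$$

For $f\equiv1$ we have $I(f)^{2k}=Z^m$. By Markov's inequality and Theorems 1 and 4, the probability in question is at most

$$Cs^2m^2\log^2m\cdot e^{2s-\Lambda}\le Ce^{3s}(1+y)^5e^{-\Lambda},$$

both for $I$ and for $\bar I$. ∎
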